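# How weak can effects be and still be counted? Sharp rates for the number of significant effects in distribution-free two-sample testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple testing procedure controls the number of significant effects (NSE) when its number of rejections is a lower confidence bound for the number of false nulls with p-value below a threshold $\gamma$. We determine how weak the effects can be while such a bound remains accurate. We consider $m$ independent two-sample problems with $n$ observations per group, uniform null p-values, and at least $m^b$ effects for some $b>1/2$. Put $L=\min\{n,\log m\}$. For data on $K$ categories, the critical effect size in total variation has order

$$\left(\frac1{nL}+\frac{K^{1/2}}{nL^{3/2}}+\frac{K}{(nL)^{3/2}}\right)^{1/2}.$$

For arbitrary continuous distributions and the Kolmogorov distance, it has order $(nL)^{-1/2}$. Both rates are attained by explicit plug-in rules that control the NSE in finite samples. Rules that use only the p-values, and allow the non-null p-values to be arbitrary, need effects larger by a factor of order at least $L^{1/2}$, whichever test is applied. The lower bounds cover effect sizes below an absolute constant.

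**Key words:** Contingency tables; Minimax rate; Proportion of true nulls; Rank statistics; Weak effects

## 1 Introduction

When $m$ null hypotheses are tested with few replicates each, it is often impossible to say which of them are false. One may still ask how many are. De Uña-Álvarez (2023) turned this question into an error criterion. A procedure controls the number of significant effects (NSE) if, with probability $1-\alpha$, it rejects no more hypotheses than there are false nulls with p-value below $\gamma$. He showed that the SGoF method of Carvajal-Rodríguez et al. (2009) has this property. He then gained power by plugging in the estimators of Storey (2002) and Dalmasso et al. (2005) for the proportion $\pi_0$ of true nulls. These estimators are biased when the effects are weak, which is the situation the criterion was designed for, and he asked for further reductions of the bias. We determine how far the reduction can go in two-sample problems without a parametric model.

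Most bounds for the number of effects use the p-values and leave their non-null distribution unspecified; see Genovese and Wasserman (2004), Meinshausen and Rice (2006) and, for estimation with discrete tests, Chen et al. (2018). Any uniform component of the non-null p-values is then confounded with the true nulls. A parametric model removes this obstacle. For Gaussian means see Cai et al. (2007), Jin (2008), Carpentier and Verzelen (2019) and Brennan et al. (2020).

The closest results concern $m$ coins tossed $n$ times each. Tian et al. (2017) and Vinayak et al. (2019) obtained the rates $1/n$ and $(n\log m)^{-1/2}$, according to the size of $m$, for estimating the distribution of the biases. These rates anticipate our answer for a fixed number of categories. In our setting each test carries a nuisance parameter of large or infinite dimension, and we know of no earlier rates for counting effects there. The single-test problem was solved by Chan et al. (2014) and, for small error probabilities, by Diakonikolas et al. (2021).

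Our contribution has three parts. First, we construct an estimator of $\pi_0$ from the raw samples that is conservative under every configuration. It gives NSE control for all sample sizes, and it counts effects too weak for any single test to detect. Second, we prove that no NSE-controlling procedure improves on its rate, for any relation between $m$, $n$ and the number $K$ of categories. Third, we show that no refinement within the usual p-value framework can reach this rate as $\min\{n,\log m\}$ grows. As an example, take effects of a small fixed size. Testing one of them requires order $K^{2/3}$ replicates. Given exponentially many tests, order $K^{1/3}$ replicates are necessary and sufficient for counting them.

Section 2 introduces the procedures and states the results. Section 3 compares the rates, and Section 4 is a discussion. All proofs are in the Appendix.

## 2 Methods and results

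### 2.1 NSE control in two-sample problems

For $1\le i\le m$ we observe $X_{i1},\dots,X_{in}\sim P_i$ and $Y_{i1},\dots,Y_{in}\sim Q_i$, all independent, with $m\ge3$ and $n\ge4$. The null hypothesis is $H_{0i}:P_i=Q_i$. An *effect* is a false null. We study two models.

- **Model T (tables).** The distributions are arbitrary on $\{1,\dots,K\}$, $K\ge2$. The effect size is $\delta_i=\frac12\sum_j|P_i(j)-Q_i(j)|$.
- **Model C (continuous data).** The distributions are arbitrary continuous ones on the real line. The effect size is $\delta_i=\sup_x|P_i(-\infty,x]-Q_i(-\infty,x]|$.

The p-value $p_i$ is computed from the $i$th data set, possibly with independent randomization, and is uniform under $H_{0i}$. Any permutation test with ties broken at random qualifies.

Fix $\gamma\in(0,1]$ and $\alpha\in(0,1)$. Let $R$ be the number of p-values not exceeding $\gamma$, and let $V$ be the number of true nulls among them. Then $S=R-V$ is the number of significant effects. For $\gamma=1$, it is the total number of effects.

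**Definition 1.** *A rule is a possibly randomized statistic $N\in\{0,\dots,R\}$. It controls the NSE at level $\alpha$ if $\Pr(N\le S)\ge1-\alpha$ for every configuration $(P_i,Q_i)_{i\le m}$ in the model. Its deficit is $S-N$.*

Suppose the $N$ smallest p-values are rejected. As de Uña-Álvarez (2023) observed, the deficit is then the number of false negatives below $\gamma$ minus the number of false positives. NSE control keeps it nonnegative, and a good rule keeps it small.

Put $L=\min\{n,\log m\}$ and define

$$\varepsilon_*^2=\frac1{nL}+\frac{K^{1/2}}{nL^{3/2}}+\frac K{(nL)^{3/2}}\quad\text{in Model T},\qquad\varepsilon_*^2=\frac1{nL}\quad\text{in Model C}.\tag{1}$$

### 2.2 NSE controlling procedures: contingency tables

We estimate $\pi_0$ by an average of scores $h_i$ that have mean one under $H_{0i}$. The classical scores are nonnegative functions of $p_i$. Ours take both signs. They are conservative because each is a product of two independent copies of one statistic $U$, so that its *mean* is nonnegative.

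The statistic $U$ uses $n_0$ observations $X_k\sim P$ and $n_0$ observations $Y_k\sim Q$ on a finite set of categories. It depends on weights $\kappa_j\in(0,1/4]$ and on integers $1\le q\le d$. With $r=\lfloor d/q\rfloor$, define the polynomial $f(z)=\sum_{l=0}^dc_lz^l$ by

$$f(\cos^2\vartheta)=\left(\frac{\sin((2r+1)\vartheta)}{(2r+1)\sin\vartheta}\right)^q.$$

Then proceed as follows, with all auxiliary draws independent.

1. For $k\le n_0$, let $Z_k$ be $X_k$ or $Y_k$ according to a fair coin. Put $\nu=n_0/24$, and draw $n'\sim\mathrm{Poisson}(\nu)$ and $n''\sim\mathrm{Poisson}(2\nu)$. If $n'+n''>n_0$, return $U=1$.
2. Attach a uniform time in $[0,1]$ to each of $Z_1,\dots,Z_{n'}$. Add to each category the times of a Poisson process of rate 4. Let $B_j(t)$ be the number of times in $[0,t]$ that belong to category $j$.
3. Among the next $n''$ values $Z_k$, let $a_j$ and $b_j$ count the $X$'s and the $Y$'s in category $j$. With $\mathrm i^2=-1$, put
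$$\Psi(t)=\prod_jE_{\xi_j}\left[(1+\mathrm it\sqrt{\kappa_j}\,\xi_j)^{a_j}(1-\mathrm it\sqrt{\kappa_j}\,\xi_j)^{b_j}\right].$$
Here $(1+\xi_j)/2$ is Beta with both parameters $\lceil B_j(t)/2\rceil$, and $\xi_j$ is a random sign if $B_j(t)=0$.
4. Return $U=\sum_{l=0}^dc_l\,\Psi\big((d+l)/(2d)\big)$.

Each factor of $\Psi(t)$ is real, and is a finite sum of Beta moments. The statistic $\Psi(t)$ estimates a Fourier transform of $P-Q$, in the spirit of Jin (2008). Step 2 lowers the frequency in the heavily populated categories, a role similar to that of flattening in Diakonikolas and Kane (2016). The Beta law is chosen because it makes the mean of $\Psi(t)$ exactly computable. Put

$$\sigma_j=\nu\{P(j)+Q(j)\},\qquad\Delta_j=\nu\{P(j)-Q(j)\},\qquad D=\sum_j\frac{\kappa_j\Delta_j^2}{8+\sigma_j}.$$

**Lemma 1.** *Assume that $16\sum_j\kappa_j^2\sigma_j^2/(8+\sigma_j)^2\le d$. Then $EU=1$ when $P=Q$. In all cases, $EU^2\le1+100^d$ and*

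$$|EU|\le\min\left\{1,\left(\frac{2q^2}{dD}\right)^{q/2}\right\}+(1+10^d)e^{-n_0/2}.\tag{2}$$

Now fix $\tau\in(0,1/2)$ and take

$$d=\lceil\tau L/10\rceil,\qquad n_0=\lfloor n/2\rfloor,\qquad\kappa_j=\kappa=\tfrac14\min\left\{1,\sqrt{d/\min(K,n)}\right\}.$$

Compute $U_i$ and $U_i'$ from two disjoint halves of the $i$th data set. Put $h_i=U_iU_i'$ and $\hat\pi_0=m^{-1}\sum_ih_i$. The plug-in rule is

$$N^\alpha(\gamma)=\lfloor R-m\gamma\hat\pi_0-t_\alpha\rfloor,\qquad t_\alpha=(2+100^d)\sqrt{m/\alpha},\tag{3}$$

truncated to $[0,R]$.

**Theorem 1.** *In Model T, the rule (3) controls the NSE at level $\alpha$. For every configuration, with probability at least $1-\alpha$,*

$$0\le S-N^\alpha(\gamma)\le\gamma\sum_{i:P_i\ne Q_i}\min\left\{C_\tau,\left(\frac{C_\tau q\,\varepsilon_*}{\delta_i}\right)^{2q}\right\}+\frac{C_\tau m^{1/2+\tau}}{\sqrt\alpha},\tag{4}$$

*where $C_\tau$ depends only on $\tau$.*

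The choice $q=1$ needs no information on the effect sizes. NSE control persists if the null p-values are stochastically larger than uniform, as for unrandomized exact tests. Uniformity is used only for the upper bound in (4).

### 2.3 NSE controlling procedures: continuous data

Let $J=\lfloor\log_2(n/2)\rfloor$. Use $2^J-1$ pairs $(X_{ik},Y_{ik})$ and fair coins to produce $2^J-1$ independent cut points from $(P_i+Q_i)/2$. They divide the line into $2^J$ intervals. Merging consecutive groups of $2^{J-l}$ intervals gives a partition $\mathcal I_l$ into $2^l$ intervals, for $1\le l\le J$.

For each remaining observation, draw a level $l$ independently with probability $w_l$ proportional to $2^{-l/10}$. Replace the observation by the category $(l,I)$, where $I\in\mathcal I_l$ contains it. Take

$$\kappa_{(l,I)}=2^{-3l/5}/16,\qquad n_0=\lfloor n/4\rfloor,\qquad q=1,$$

and $d$ as before. Compute $h_i=U_iU_i'$ from two disjoint blocks. This score depends on the observations only through their ranks.

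**Theorem 2.** *In Model C, the rule (3) with these scores controls the NSE at level $\alpha$. For every configuration it satisfies (4), with $q=1$, with probability at least $1-\alpha$.*

### 2.4 Optimality

Let $\mathcal M(s,\varepsilon)$ be the set of configurations with exactly $s$ effects, each of size at least $\varepsilon$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds in either model. Let $1\le s\le m$ and $0<\varepsilon\le c$. For every rule $N$ that controls the NSE at level $\alpha$, there is a configuration in $\mathcal M(s,\varepsilon)$ under which, with probability at least $1-\alpha-3m^{-2}$,*

$$S-N\ge0.99\,\gamma s\,\exp(-C\varepsilon/\varepsilon_*)-2\sqrt{m\log m}.$$

Call $N$ a *p-value rule* if it is a possibly randomized function of $p_1,\dots,p_m$ and satisfies $\Pr(N\le S)\ge1-\alpha$ whenever the p-values are independent and the null ones are uniform.

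**Theorem 4.** *For p-value rules, Theorem 3 holds with $\exp(-C\varepsilon/\varepsilon_*)$ replaced by $\exp\{-C\varepsilon^2/(L\varepsilon_*^2)\}$.*

Theorem 4 applies whichever tests produce the p-values. The four theorems immediately give the following summary.

**Corollary 1.** *Consider either model. Fix $\alpha$, $\gamma$ and $1/2+\tau<b\le1$. Let $m\to\infty$ and $m^b\le s\le m$, with $n$, $K$ and $\varepsilon$ varying arbitrarily. There is an absolute constant $c>0$ for which the following hold.*

*(a) If $\varepsilon/\varepsilon_*\to\infty$, the rule (3) with $q=1$ has deficit $o(s)$ with probability at least $1-\alpha$, uniformly over $\mathcal M(s,\varepsilon)$.*

*(b) If $\varepsilon\le c\min\{1,\varepsilon_*\}$, every NSE-controlling rule has deficit at least $0.9\gamma s$, with probability at least $1-\alpha-o(1)$, at some configuration in $\mathcal M(s,\varepsilon)$.*

*(c) For p-value rules, the conclusion of (b) holds whenever $\varepsilon\le c\min\{1,L^{1/2}\varepsilon_*\}$.*

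In Model T, the exponential decay in Theorem 3 is also of the right order. If $q=\lfloor\varepsilon/(eC_\tau\varepsilon_*)\rfloor$ lies between 1 and $d$, this choice makes the first term of (4) at most $\gamma se^{-2q}$ on $\mathcal M(s,\varepsilon)$.

## 3 Illustrations

Consider first Model T with $\log m\le n$. Diakonikolas et al. (2021, Theorem 1.2) showed that one test with both error probabilities $1/m$ needs a sample size of order

$$K^{2/3}L^{1/3}\varepsilon^{-4/3}+(\sqrt{KL}+L)\varepsilon^{-2}.$$

Solving for $\varepsilon$ gives the order $L\varepsilon_*$. When this is below a small constant, there are therefore three distinct scales. Detection at the Bonferroni level needs effects of order $L\varepsilon_*$. Counting with a p-value rule needs at least $L^{1/2}\varepsilon_*$. Counting with the data needs $\varepsilon_*$.

Once $\log m\ge n$, further tests do not improve the rate. The middle term of (1) is then the geometric mean of the other two, so $\varepsilon_*^2$ has order $n^{-2}+Kn^{-3}$. Table 1 translates this into numbers of replicates.

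**Table 1.** Order of the sample size $n$ needed for effects of small size $\varepsilon$, when the number of tests is unrestricted.

| Task | Model C | Model T |
|---|---|---|
| One test with fixed error probabilities | $\varepsilon^{-2}$ | $K^{1/2}\varepsilon^{-2}+K^{2/3}\varepsilon^{-4/3}$ |
| Counting with a p-value rule (lower bound) | $\varepsilon^{-2}$ | $\varepsilon^{-2}+K^{1/2}\varepsilon^{-1}$ |
| Counting with the best rule | $\varepsilon^{-1}$ | $\varepsilon^{-1}+K^{1/3}\varepsilon^{-2/3}$ |

## 4 Discussion

Under weak effects, the bias of the usual estimators of $\pi_0$ has two sources. One is the reduction of each data set to a p-value with an unspecified non-null distribution. This part can be removed without a parametric model, because independent replication already restricts what non-null data can look like. The other source is intrinsic, and Theorems 1 to 3 locate it at the effect size $\varepsilon_*$.

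The results are sharp up to constants. The constants are large, and we have not studied the procedures numerically. A version for samples of 7 or 8 replicates would need a more economical use of the data than our splitting. The guarantee also concerns only the count: at these effect sizes, the list of rejected hypotheses may contain many false positives. Exact constants, dependent tests, and configurations with fewer than $m^{1/2}$ effects are not treated here.

## Appendix

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Proof to Lemma 1.** Suppose $P=Q$. Given $n'$, $n''$, the $Z_k$ and the times, the coins are still independent and fair. For fixed $\xi$, an observation in step 3 contributes a factor $1\pm\mathrm it\sqrt{\kappa_j}\xi_j$, with the sign given by its coin. So $\Psi(t)$ has conditional mean one. Since $\sum_lc_l=f(1)=1$, we get $EU=1$.

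For the other claims, let $\tilde U$ be the statistic computed from an infinite supply of observations, without the exit in step 1. The categories are then independent. Fix one and drop its index. The counts $a$ and $b$ are independent Poisson variables whose means have sum $\sigma$ and difference $\Delta$. They are independent of $B(\cdot)$, which is a Poisson process of rate $\beta/2$, where $\beta=8+\sigma$.

*The mean.* Introduce the telegraph process $\Theta_t=\pm\int_0^t(-1)^{B(u)}du$, with an independent random sign (Kac, 1974). Given $B(t)$, the spacings between switches are uniform on a simplex. The fraction of time spent with positive velocity is thus $\mathrm{Beta}(k,k)$ if $B(t)=2k-1$. If $B(t)=2k>0$, it is the equal mixture of $\mathrm{Beta}(k+1,k)$ and $\mathrm{Beta}(k,k+1)$, which is again $\mathrm{Beta}(k,k)$. Hence $\Theta_t$ and $t\xi$ have the same law given $B(t)$.

By the Poisson generating function, the factor of $\Psi(t)$ for this category has mean $\psi(t)=Ee^{\mathrm i\zeta\Theta_t}$, where $\zeta=\sqrt\kappa\,\Delta$. With $\chi(t)=E\dot\Theta_te^{\mathrm i\zeta\Theta_t}$, we have $\psi'=\mathrm i\zeta\chi$ and $\chi'=\mathrm i\zeta\psi-\beta\chi$. Therefore

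$$\psi''+\beta\psi'+\zeta^2\psi=0,\qquad\psi(0)=1,\quad\psi'(0)=0.$$

Since $4\zeta^2\le\sigma^2$, the characteristic roots $-x$ and $-x'$ are real, with $x'-x=(\beta^2-4\zeta^2)^{1/2}\ge8$ and $x=\zeta^2/x'\ge\zeta^2/\beta$. So

$$\psi(t)=(1+w)e^{-tx}-we^{-tx'},\qquad0\le w=\frac{x}{x'-x}\le\frac x8.$$

Multiply over the categories, and put $y_0=\sum_jx_j\ge D$. This gives $E\Psi(t)=\int e^{-ty}\rho(dy)$ for a signed measure $\rho$ on $[y_0,\infty)$. Its total variation is at most $\prod_j(1+2w_j)\le e^{y_0/4}$. Consequently

$$E\tilde U=\int e^{-y/2}f(e^{-y/(2d)})\,\rho(dy).$$

As $2r+1\ge d/q$, we have $|f(z)|\le\min\{1,(q^2/(d^2(1-z)))^{q/2}\}$ on $[0,1]$. Using $1-e^{-u}\ge ue^{-u}$ and $q\le d$, the integrand is at most $e^{-y/4}\min\{1,(2q^2/(dy))^{q/2}\}$ in absolute value. This bound decreases in $y$, so

$$|E\tilde U|\le\min\{1,(2q^2/(dD))^{q/2}\}.$$

*The second moment.* Let $\xi$ and $\xi'$ be conditionally independent copies given $B=B(t)$. The squared factor for one category has mean

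$$E\exp\{\mathrm i\zeta t(\xi-\xi')+\kappa\sigma t^2\xi\xi'\}\le E\exp(\kappa\sigma t^2\xi\xi').$$

The odd conditional moments of $\xi$ vanish. The even ones are

$$E(\xi^{2k}\mid B)=\prod_{l=1}^k\frac{2l-1}{2\lceil B/2\rceil+2l-1}.$$

Since $B+2l\le2(B+2l-1)$, it follows that

$$\{E(\xi^{2k}\mid B)\}^2\le\frac{2^k(2k)!}{(B+1)\cdots(B+2k)}.$$

Because $B$ is Poisson, the reciprocal of the last denominator has mean at most $(\beta t/2)^{-2k}$. Expanding the exponential and using $8\kappa^2\le1/2$,

$$E\exp(\kappa\sigma t^2\xi\xi')\le\sum_{k\ge0}(8\kappa^2\sigma^2/\beta^2)^k\le\exp(16\kappa^2\sigma^2/\beta^2).$$

The assumption of the lemma gives $E\Psi(t)^2\le e^d$.

All zeros of $f$ lie in $(0,1)$, so its coefficients alternate in sign and $\sum_l|c_l|=|f(-1)|$. The ratio of sines defining $f$ is the average of $e^{2\mathrm ik\vartheta}$ over $|k|\le r$. At $\cos^2\vartheta=-1$ we have $|e^{\pm2\mathrm i\vartheta}|\le3+\sqrt8<6$. Thus $\sum_l|c_l|\le6^d$ and $(E\tilde U^2)^{1/2}\le6^de^{d/2}\le10^d$.

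*The exit in step 1.* We have $U=\tilde U$ unless $n'+n''>n_0$, in which case $U=1$. So $EU^2\le1+100^d$. The variable $n'+n''$ is Poisson with mean $n_0/8$, so the exit has probability at most $(e/8)^{n_0}\le e^{-n_0}$. The Cauchy–Schwarz inequality gives $|EU-E\tilde U|\le(1+10^d)e^{-n_0/2}$, which proves (2). ∎

**Proof to Theorem 1.** We have $\sum_j\sigma_j^2/(8+\sigma_j)^2\le\min\{K,2\nu/8\}\le\min(K,n)$, so Lemma 1 applies. Hence $Eh_i=(EU_i)^2\ge0$, with $Eh_i=1$ under $H_{0i}$, and $(Eh_i^2)^{1/2}\le1+100^d$.

Put $W=m\gamma\hat\pi_0-V$. It is a sum of $m$ independent terms, each with variance at most $(2+100^d)^2$, and

$$EW=\gamma\sum_{i:P_i\ne Q_i}Eh_i\ge0.$$

Conservative null p-values only increase $EW$. By Chebyshev's inequality, $|W-EW|\le t_\alpha$ with probability at least $1-\alpha$. Since $S-(R-m\gamma\hat\pi_0-t_\alpha)=W+t_\alpha$, on that event

$$0\le S-N^\alpha(\gamma)\le EW+2t_\alpha+1.\tag{5}$$

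This proves NSE control. Also $100^d\le100m^\tau$, which gives the last term of (4).

It remains to bound $Eh_i$ for an effect. By the Cauchy–Schwarz inequality,

$$D\ge\frac{4\kappa\nu^2\delta_i^2}{8K+2\nu}\ge\frac{c\kappa n^2\delta_i^2}{K+n}.$$

Since $\tau L/10\le d\le n$, separating the cases $K\le n$ and $K>n$ gives

$$\frac1{dD}\le\frac{C(K+n)}{n^2\delta_i^2}\left(\frac1d+\frac{\min(K,n)^{1/2}}{d^{3/2}}\right)\le\frac{C_\tau\varepsilon_*^2}{\delta_i^2}.$$

As $d\le1+n/20$, the last term of (2) is at most $26e^{-n/8}$. Moreover $e^{-n/8}\le(3q/n)^q\le(3q\varepsilon_*/\delta_i)^q$, because $\varepsilon_*\ge1/n$. Squaring (2) and inserting the result in (5) proves (4). ∎

**Proof to Theorem 2.** Here $16\sum_j\kappa_j^2\le\frac1{16}\sum_{l\ge1}2^{-l/5}\le1$. So Lemma 1 applies conditionally on the cut points, and (5) follows as before.

Fix an effect $(P,Q)$ of size $\delta$. The last term of (2) is at most $C10^{n/20}e^{-n/8}\le Ce^{-cn}$. Thus

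$$E(h\mid\text{cut points})\le2\min\{1,2/(dD)\}+Ce^{-cn}.\tag{6}$$

Let $H=(P+Q)/2$ and $G(x)=P(-\infty,x]-Q(-\infty,x]$. The function $G$ is continuous and vanishes at infinity. Its increment over an interval is at most twice the $H$-measure of that interval. Hence $H\{|G|\ge\delta/2\}\ge\delta/4$. With probability at least $1-e^{-cn\delta}$, some cut point $x$ therefore has $|G(x)|\ge\delta/2$.

By binary expansion of the rank of $x$, the half-line $(-\infty,x]$ is a disjoint union of intervals $I_l\in\mathcal I_l$, at most one per level. Since $w_l\ge c2^{-l/10}$, the Cauchy–Schwarz inequality gives

$$\frac{\delta^2}4\le\Big(\sum_l|P(I_l)-Q(I_l)|\Big)^2\le D\sum_l\frac{8+2\nu w_lH(I_l)}{\kappa_{(l,I_l)}\nu^2w_l^2}\le\frac{CD\,\Gamma}n,$$

where

$$\Gamma=\sum_{l=1}^J2^{4l/5}\Big(\frac1n+\max_{I\in\mathcal I_l}H(I)\Big).$$

For each interval $I$ of level $l$, the variable $H(I)$ is $\mathrm{Beta}(2^{J-l},2^J-2^{J-l})$, so $EH(I)^{10}\le10!\,2^{-10l}$. The maximum over the $2^l$ intervals then has mean at most $C2^{-9l/10}$. As $2^J\le n$, we get $E\Gamma\le C$. Averaging (6) shows that $Eh\le C$ and

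$$Eh\le\frac C{dn\delta^2}+Ce^{-cn\delta}\le\frac{C_\tau}{nL\delta^2}.\qquad∎$$

The lower bounds use three further lemmas. In Model T, write $M(P,Q)=P^{\otimes n}\otimes Q^{\otimes n}$ for the law of one data set. It is a vector indexed by $\Omega=\{1,\dots,K\}^{2n}$. For a measure $\Pi$ on pairs $(P,Q)$, put $M\Pi=\int M\,d\Pi$. The symbol $\|\cdot\|$ denotes total absolute mass.

**Lemma 2.** *Consider two random configurations with independent tests. In both, the last $m-s$ tests are the same true nulls. In the first, the other $s$ tests are effects. In the second, each of them is a true null with probability $\eta$. Suppose that, for each test, the two laws of what the rule observes differ by at most $m^{-3}$ in norm. If $\Pr(N\le S)\ge1-\alpha$ in the second configuration, then in the first*

$$\Pr\big(S-N\ge\gamma\eta s-2\sqrt{m\log m}\big)\ge1-\alpha-3m^{-2}.$$

**Proof.** In both configurations, $V$ is a sum of $m$ independent indicators. By Hoeffding's inequality, a one-sided deviation of $\sqrt{m\log m}$ has probability at most $m^{-2}$. In the second configuration, $R-N\ge V$ with probability at least $1-\alpha$. So there the observable event

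$$R-N\ge\gamma(m-s+\eta s)-\sqrt{m\log m}$$

has probability at least $1-\alpha-m^{-2}$. In the first configuration its probability is smaller by at most $m^{-2}$. There, $V\le\gamma(m-s)+\sqrt{m\log m}$ except with probability $m^{-2}$. Finally, $S-N=(R-N)-V$. ∎

The next lemma turns an approximate equality of laws into an exact one, which is needed when $m$ is arbitrarily large. It is a quantitative form of the signed de Finetti representation (Kerns and Székely, 2006).

**Lemma 3.** *Let $v\in\mathbb R^\Omega$ be invariant under permutations within each sample. Then $v=M\Sigma$ for a signed measure $\Sigma$ on pairs of effect size at least $1/2$, with $\|\Sigma\|\le(8e)^{2n}\|v\|$.*

**Proof.** Let $\mathbf e_j$ be the unit mass at category $j$. By inclusion and exclusion, the symmetrization of $\mathbf e_{j_1}\otimes\dots\otimes\mathbf e_{j_n}$ equals

$$\frac1{n!}\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\Big(3n\,\mathbf e_1+\sum_{k\in I}\mathbf e_{j_k}\Big)^{\otimes n}.$$

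This is a signed mixture of laws $P^{\otimes n}$ with $P(1)\ge3/4$. Its total weight is at most $2^n(4n)^n/n!\le(8e)^n$. Treat the second sample likewise with $3n\,\mathbf e_2$, so that $Q(2)\ge3/4$. Now write $v$ as a combination of symmetrized point masses. ∎

**Lemma 4.** *There are absolute constants $c_1,C_1>0$ such that, for all $m,n,K$, the following objects exist:*

- *a countable set $\Omega'$ and a sub-Markov kernel $\mathcal T$ from $\Omega'$ to $\Omega$;*
- *an entire map $z\mapsto A_z\in\ell^1(\Omega')$ whose values on $[0,1]$ are probability vectors;*
- *probability measures $\Pi_x$ on pairs, $0\le x\le1$.*

*They have these properties.*

*(a) $\|A_z\|\le e^{C_1L}$ for $|z|\le2$.*

*(b) $\|\mathcal TA_x-M\Pi_x\|\le e^{-13L}$ for $0\le x\le1$.*

*(c) Under $\Pi_0$, $P=Q$. Under $\Pi_x$, the effect size is at least $c_1\min\{1,L\varepsilon_*\sqrt x\}$.*

*(d) For each $\omega\in\Omega'$, the zeros of $z\mapsto A_z(\omega)$ in $|z|<1$ are real and negative.*

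**Proof.** Let $C_0\ge400$ be an absolute constant, fixed in the second case below.

*Case $K\le C_0n$.* We use the prior of Paninski (2008). Put $J=\lfloor K/2\rfloor$ and $\theta^2=\min\{1,\max(L,\sqrt{JL})/n\}$. Under $\Pi_x$, the distribution $Q$ is uniform on $J$ pairs of categories. On pair $j$, the distribution $P$ has masses $(1\pm\xi_j\theta\sqrt x)/(2J)$, where the $\xi_j$ are independent signs. The effect size is $\theta\sqrt x/2$. Since

$$L^2\varepsilon_*^2=\frac Ln+\frac{\sqrt{KL}}n+\frac{K\sqrt L}{n^{3/2}}\tag{7}$$

is at most $C\theta^2$ in this case, (c) holds.

Take $\Omega'=\{1,\dots,2J\}^{2n}$, let $\mathcal T$ be the inclusion, and put $A_x=M\Pi_x$. Then (b) is trivial. If the first sample has counts $a_j,b_j$ in pair $j$, then with $u^2=\theta^2z$,

$$\frac{A_z(\omega)}{A_0(\omega)}=\prod_j\frac{(1+u)^{a_j}(1-u)^{b_j}+(1-u)^{a_j}(1+u)^{b_j}}2.$$

This is a polynomial in $z$. For $|u|<1$, a factor can vanish only if $u\ne0$ and $|1+u|=|1-u|$. This proves (d).

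For (a), let $\bar\xi$ be the average of $J$ independent signs. Its moments are nonnegative, so

$$\|A_z\|^2\le\sum_\omega\frac{|A_z(\omega)|^2}{A_0(\omega)}=E(1+|u|^2\bar\xi)^n\le Ee^{n|u|^2\bar\xi}\le\exp\min\Big\{n|u|^2,\frac{n^2|u|^4}{2J}\Big\}\le e^{2L}.$$

*Case $K>C_0n$.* We combine two devices. Shared heavy categories mask coincidences, as in Valiant (2011). The size of the atoms of $P$ is the interpolation variable, as in Aaronson and Shi (2004) and Zhandry (2012).

Put $b=C_0n$ and $y=x\sqrt{L/b}\le1/20$. For $x>0$, put $\rho=b/(Ky)$. Draw independent $H_j\sim\mathrm{Poisson}(b/K)$ and $G_j\sim\mathrm{Poisson}(\rho)$, and set

$$\lambda_j=H_j+yG_j,\qquad\mu_j=H_j+b/K.$$

For $x=0$, set $\lambda_j=\mu_j$. Let $P$ and $Q$ be proportional to $\lambda$ and $\mu$.

Generate Poisson counts with means $\lambda_j$ and $\mu_j$. If both totals are at least $n$, draw $n$ observations without replacement from each sample. Otherwise produce nothing. Given the intensities and the totals, an output has law $M(P,Q)$.

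The two counts of a category have generating function

$$(u_1,u_2)\mapsto\exp\Big[\frac bK\Big\{e^{u_1+u_2-2}-1+\frac{e^{y(u_1-1)}-1}y+u_2-1\Big\}\Big].$$

They can therefore be generated in a second way. For each $(k,l)\ne(0,0)$, draw an independent Poisson number of clusters with mean $b\,v_y(k,l)$, where

$$v_y(k,l)=\frac{e^{-2}}{k!\,l!}+1\{l=0\}\frac{y^{k-1}e^{-y}}{k!}+1\{(k,l)=(0,1)\}.$$

Each such cluster consists of $k$ observations $X$ and $l$ observations $Y$, and is placed in a uniformly chosen category. This description also covers $y=0$. Let $A_x$ be the law of the cluster numbers. Let $\mathcal T$ be the placement followed by the subsampling. It does not depend on $x$.

The formula for $A_x$ extends to an entire map of $z$, with $y=z\sqrt{L/b}$. For $|z|\le1$, no $v_y(k,l)$ vanishes, which gives (d).

A Poisson vector with complex parameter $w$ has norm $e^{|w|-\mathrm{Re}\,w}$. Also $|w|-\mathrm{Re}\,w\le|w-w_0|^2/(2w_0)$ for every $w_0>0$. For $|z|\le2$, we have $|v_y(k,0)-v_0(k,0)|\le2|y|/k!$ and $v_0(k,0)\ge e^{-2}/k!$. The other parameters do not depend on $y$. So $\|A_z\|\le\exp(Cb|y|^2)\le e^{4CL}$, which is (a).

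For (b) and (c), let $x>0$ and group the categories into $\lfloor K/2\rfloor$ pairs. Call a pair $\{j,j'\}$ good if $H_j=H_{j'}=0$ and $(G_j-G_{j'})^2>\rho$. The difference $G_j-G_{j'}$ has second moment $2\rho$ and fourth moment $2\rho+12\rho^2$. By the Paley–Zygmund inequality, a pair is good with probability at least $e^{-2}\min(1,\rho)/14$.

Since $K\min(1,\rho)\ge b$, Chernoff bounds give an event $\mathcal G$ of probability at least $1-Ce^{-cb}$ on which:

- at least $cK\min(1,\rho)$ pairs are good;
- $b\le\sum_j\lambda_j\le3b$;
- both totals are at least $b/2\ge n$.

These constants do not depend on $C_0$. For $x=0$, keep only the last requirement. Fix $C_0$ so large that $2\Pr(\mathcal G^c)\le e^{-13n}$. Let $\Pi_x$ be the law of $(P,Q)$ given $\mathcal G$. Then (b) holds.

On a good pair, the two masses of $Q$ are equal. As $G_j-G_{j'}$ is an integer, on $\mathcal G$ the two masses of $P$ differ by at least $y\max(1,\sqrt\rho)/(3b)$. The effect size is thus at least

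$$c\,\frac{Ky}b\min(1,\rho)\max(1,\sqrt\rho)=c\min(1,\rho^{-1/2}).$$

Finally, $\rho^{-1}=xK\sqrt L/b^{3/2}\ge cxL^2\varepsilon_*^2$, because the last term of (7) is the largest when $K\ge n$. This proves (c). ∎

**Proof to Theorem 3.** Consider Model T, and let $\varepsilon\le\min(c_1,1)/2$. Put $x_0=\varepsilon^2/(c_1L\varepsilon_*)^2$. For $x_0\le x\le1$, the pairs drawn from $\Pi_x$ have effect size at least $\varepsilon$.

If $L=n$, then $L\varepsilon_*\ge1$ and $x_0\le1/4$. If $L=\log m$ and $x_0>1/4$, the asserted lower bound is negative for $C$ large, and it follows from NSE control. So assume $x_0\le1/4$.

Let $k=\lceil(C_1+13)L/\log2\rceil$. By Lemma 4(a) and Cauchy's estimates, $A_x$ is within $e^{C_1L}2^{-k}\le e^{-13L}$ of its Taylor polynomial of degree $k$ on $[0,1]$. Hence $M\Pi_x$ is within $2e^{-13L}$ of a vector-valued polynomial of degree $k$.

We now use Chebyshev extrapolation, as Wu and Yang (2019) do for support size estimation. Let $u_0,\dots,u_k$ be the extremal points of the Chebyshev polynomial of degree $k$ on $[x_0,1]$. Let $w_l$ be the Lagrange weights for which $g(0)=\sum_lw_lg(u_l)$ for all polynomials $g$ of degree at most $k$. The weights sum to one and alternate in sign. Taking $g$ to be the Chebyshev polynomial gives

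$$\sum_l|w_l|=\cosh(2k\,\mathrm{artanh}\sqrt{x_0})\le e^{3k\sqrt{x_0}}\le e^{C\varepsilon/\varepsilon_*}.$$

Put $\eta=1/\sum_lw_l^+\ge e^{-C\varepsilon/\varepsilon_*}$, and define the probability measures

$$\Pi'=\eta\sum_lw_l^+\Pi_{u_l},\qquad\Pi''=\eta\Pi_0+\eta\sum_lw_l^-\Pi_{u_l}.$$

The first charges only effects of size at least $\varepsilon$. The second gives probability $\eta$ to true nulls. The polynomial parts cancel, so $\|M\Pi'-M\Pi''\|\le4e^{-13L}$. If $L=\log m$, this is at most $m^{-3}$.

If $L=n$, Lemma 3 gives $M\Pi'-M\Pi''=M\Sigma$ with $\|\Sigma\|\le4(8e)^{2n}e^{-13n}\le0.01$. The measures $\Pi'+\Sigma^-$ and $\Pi''+\Sigma^+$ have the same image under $M$, and hence the same mass, which is at most 1.01. Replace $\Pi'$ and $\Pi''$ by their normalizations. The data laws now agree exactly, and the null probability is at least $0.99\eta$.

Draw $s$ pairs independently from $\Pi'$, or from $\Pi''$, and apply Lemma 2. Its conclusion holds on average over configurations in $\mathcal M(s,\varepsilon)$, and so for at least one of them.

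For Model C, take $K=2$ and spread category $j$ uniformly over $[j-1,j]$. The Kolmogorov distance then equals the total variation distance. Distances between data laws are unchanged, and the value of $\varepsilon_*$ for $K=2$ is at least $(nL)^{-1/2}$. The same argument applies. ∎

**Proof to Theorem 4.** As above, it suffices to treat Model T with $x_0\le1/4$. Put $g_\omega(z)=A_z(\omega)/A_0(\omega)$. Cauchy's formula on $|z|=2$ and Lemma 4(a) give

$$\sum_\omega A_0(\omega)\sup_{|z|\le1}|g_\omega(z)|\le2e^{C_1L}.$$

Put $\Lambda=(C_1+14)L$. By Markov's inequality, $|g_\omega|\le e^\Lambda$ on the unit disc for all $\omega$ outside a set of $A_0$-probability at most $e^{-13L}$.

Fix such an $\omega$. Write $g_\omega=\mathcal B\tilde g$, where $\mathcal B$ is the finite Blaschke product of the zeros in the open unit disc. By Lemma 4(d), its factors are $(z+a)/(1+az)$ with $0<a<1$, so $\mathcal B(x_0)\ge\mathcal B(0)>0$. The function $\Lambda-\log|\tilde g|$ is nonnegative and harmonic, and is at most $\Lambda$ at zero. Since $g_\omega(0)=1$, Harnack's inequality gives

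$$g_\omega(x_0)\ge\frac{|\tilde g(x_0)|}{|\tilde g(0)|}\ge\exp\Big(-\frac{2\Lambda x_0}{1-x_0}\Big)\ge e^{-3\Lambda x_0}=:\eta.$$

Here $\eta\ge\exp\{-C\varepsilon^2/(L\varepsilon_*^2)\}$. By Lemma 4(b), the vector $v=(\eta M\Pi_0-M\Pi_{x_0})^+$ has norm at most $3e^{-13L}$.

If $L=n$, Lemma 3 gives $v\le M\Sigma^+$ with $\|\Sigma\|\le0.01$. Let $\Pi'$ be the normalization of $\Pi_{x_0}+\Sigma^+$. Then $M\Pi'\ge0.99\eta M\Pi_0$. If $L=\log m$, take $\Pi'=\Pi_{x_0}$. Then $M\Pi'$ is within $m^{-3}$ of the normalization of $M\Pi_{x_0}+v$, which dominates $0.99\eta M\Pi_0$.

Under $\Pi_0$, every p-value is uniform. So under $\Pi'$, the law of $p_i$ is within $m^{-3}$ of a mixture that gives weight $0.99\eta$ to the uniform law. A p-value rule must control the NSE when this component is regarded as a true null and the remainder as an effect. Lemma 2 and averaging over $\Pi'$ complete the proof. ∎
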